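# Sharp parameter conditions for the mean-valued Martinez-Yanes–Xu projection method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Kondo proved that the mean-valued Martinez-Yanes–Xu iteration converges strongly to a common fixed point of two quasi-nonexpansive mean-demiclosed mappings when its inner parameters $\lambda_n,\lambda_n'$ tend to $1$. Assuming that the weights $b_n,c_n$ of the two means have positive lower limits, we determine exactly which parameters guarantee convergence for all such mappings and all choices of the remaining data, vanishing inner errors included. For the CQ method in infinite dimensions, the condition is $\limsup\min\{\lambda_n,\lambda_n'\}=1$, and it suffices for a strictly larger class of mappings. For the shrinking projection method there is a second regime: all inner parameters in a fixed neighborhood of $1$ are admissible if and only if $\limsup b_n/c_n>4\liminf b_n/c_n$. With suitable alternating weights, any constant inner parameter greater than $1/2$ is admissible, and $1/2$ is optimal. This last result also holds for the CQ method if the mappings are nonexpansive or the space is finite-dimensional.*

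2020 Mathematics Subject Classification: 47H09, 47J26.

Keywords: CQ method, shrinking projection method, mean-valued iteration, mean-demiclosed mapping, common fixed point.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_K$ is the metric projection onto a nonempty closed convex set $K$. For $S\colon C\to C$, we write

$$F(S)=\{x\in C: Sx=x\},\qquad S_n=\frac1n\sum_{l=0}^{n-1}S^l .$$

The mapping $S$ is *quasi-nonexpansive* if $F(S)\ne\emptyset$ and $\|Sx-q\|\le\|x-q\|$ for all $x\in C$ and $q\in F(S)$. It is *mean-demiclosed* if, for each bounded sequence $\{p_n\}$ in $C$, every weak cluster point of $\{S_np_n\}$ lies in $F(S)$. We call it *mean-closed* if this holds for strong cluster points.

Nakajo and Takahashi [16] proved strong convergence of the CQ method for a nonexpansive mapping. Martinez-Yanes and Xu [15] inserted an Ishikawa step [9] with a parameter tending to $1$, and Takahashi, Takeuchi, and Kubota [17] introduced the shrinking projection method. Alizadeh and Moradlou [1] combined the method of [15] with Baillon's means [2]. For two mappings, Kondo [12] considered

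$$\begin{aligned}
z_n&=\lambda_nx_n+\mu_nSx_n+\nu_nTx_n+\xi_nS_nx_n+\theta_nT_nx_n,\\
w_n&=\lambda'_nx_n+\mu'_nSx_n+\nu'_nTx_n+\xi'_nS_nx_n+\theta'_nT_nx_n,\\
y_n&=a_nx_n+b_nS_nz_n+c_nT_nw_n,
\end{aligned}\tag{1.1}$$

where the coefficients in each line are nonnegative with sum $1$. Put

$$g_n(h)=\|y_n-h\|^2-a_n\|x_n-h\|^2-b_n\|z_n-h\|^2-c_n\|w_n-h\|^2 .$$

Starting from $x_1=x\in C$, his CQ method reads

$$\begin{gathered}
C_n=\{h\in C:g_n(h)\le0\},\qquad Q_n=\{h\in C:\langle x-x_n,x_n-h\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x .
\end{gathered}\tag{1.2}$$

Given also a sequence $u_n\to u$ in $H$, his shrinking projection method reads

$$C_1=C,\qquad C_{n+1}=\{h\in C_n:g_n(h)\le0\},\qquad x_{n+1}=P_{C_{n+1}}u_{n+1}.\tag{1.3}$$

**Theorem 1.1** ([12, Theorems 3.2 and 4.1]). *Let $S,T\colon C\to C$ be quasi-nonexpansive with $F=F(S)\cap F(T)\neq\emptyset$. Suppose that $\lambda_n\to1$, $\lambda_n'\to1$, $\liminf a_nb_n>0$, and $\liminf a_nc_n>0$. If $S,T$ are mean-demiclosed, then (1.2) converges strongly to $P_Fx$. If they are mean-closed, then (1.3) converges strongly to $P_Fu$.*

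Kondo [14] later admitted general inner sequences in a theorem of this type, still requiring $z_n-x_n\to0$ and $w_n-x_n\to0$. That requirement is not needed for the different algorithms built on the sets $\{h:\|y_n-h\|\le\|x_n-h\|\}$; see [13, 14]. For the Martinez-Yanes–Xu sets, the closest result we know without it is due to He and Shi [7, Lemma 6.4 and Theorem 3.1]. They treat one nonexpansive mapping, without means, and allow constant parameters with $(1-\lambda)/\lambda<1-a$.

We determine the exact parameter range of Theorem 1.1 under the weaker standing assumption

$$\liminf_{n\to\infty} b_n>0,\qquad\liminf_{n\to\infty} c_n>0.\tag{1.4}$$

As in Theorem 1.1, our conditions involve only the *basic parameters* $a_n,b_n,c_n,\lambda_n,\lambda_n'$. We call a condition necessary if, whenever it fails, convergence fails for some choice of the mappings and the remaining data. Vanishing errors in $z_n,w_n$ are allowed among these data, and each counterexample states whether it uses them.

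First, both parts of Theorem 1.1 remain true, for strictly larger classes of mappings, under (1.4) and

$$\limsup_{n\to\infty}\min\{\lambda_n,\lambda_n'\}=1.\tag{A}$$

In every infinite-dimensional space, (A) is necessary for both parts, already for Kondo's classes (Theorems 3.1, 3.2, and 4.1).

Second, for mean-demiclosed mappings, the method (1.3) can be guaranteed to converge without (A). The necessary and sufficient condition is that (A) or an explicit inequality (B) hold (Theorem 4.3). It yields the constants $4$ and $1/2$ in the abstract. The threshold $1/2$ is also reached by (1.2) for nonexpansive mappings, and for mean-demiclosed mappings in finite dimensions (Corollary 3.4).

Section 2 contains the common lemmas. Sections 3 and 4 treat the two methods, and Section 5 concludes.

## 2. Preliminaries

Metric projections are nonexpansive and satisfy

$$\langle x-P_Kx,P_Kx-h\rangle\ge0,\qquad \|x-P_Kx\|^2+\|P_Kx-h\|^2\le\|x-h\|^2\quad(h\in K).\tag{2.1}$$

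If $\bar p$ is the mean of $p_0,\dots,p_{n-1}$, then

$$\frac1n\sum_{l=0}^{n-1}\|p_l-h\|^2=\frac1n\sum_{l=0}^{n-1}\|p_l-\bar p\|^2+\|\bar p-h\|^2\quad(h\in H).\tag{2.2}$$

The fixed point set of a quasi-nonexpansive mapping is closed and convex [10]. A mapping $S$ is *demiclosed* if $p_j\rightharpoonup v$ and $Sp_j-p_j\to0$ imply $v\in F(S)$. Nonexpansive mappings are demiclosed [5].

We call $S\colon C\to C$ *$\infty$-demiclosed* if

$$p_j\rightharpoonup v\quad\text{and}\quad S^lp_j-p_j\to0\ \text{ for each }l\in\mathbb N\quad\Longrightarrow\quad v\in F(S),$$

and *$\infty$-closed* if this holds with $p_j\to v$ in place of $p_j\rightharpoonup v$. These notions are modeled on the 2-demiclosed mappings of [11], where $l=1,2$, and the fixed-point closed mappings of [3].

**Lemma 2.1.** *Demiclosed mappings and mean-demiclosed mappings are $\infty$-demiclosed. Mean-closed mappings are $\infty$-closed.*

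*Proof.* The demiclosed case is immediate. For $\{p_j\}$ as in the definition, choose $j_1<j_2<\cdots$ with $\|S_np_{j_n}-p_{j_n}\|<1/n$. Then $S_np_{j_n}$ tends to $v$ in the same sense as $p_j$ does. □

**Example 2.2.** On $\mathbb C=\mathbb R^2$, let $S1=i$, $Si=1$, $Sp=2$ for real $p>2$, and $Sp=0$ otherwise. Then $S$ is quasi-nonexpansive with $F(S)=\{0\}$. It is not mean-closed, since $S_n1\to(1+i)/2$. The sequence $2+1/j$ shows that it is not demiclosed. However, $Sp_j-p_j\to0$ forces $S^2p_j=0$ for large $j$, so $S$ is $\infty$-demiclosed.

**Lemma 2.3.** *Let $S\colon C\to C$ be quasi-nonexpansive, let $\{z_j\}\subset C$ be bounded, and suppose that $n_j\to\infty$ and $S_{n_j}z_j-z_j\to0$. Then there are $p_j\in C$ such that $p_j-z_j\to0$ and $S^lp_j-p_j\to0$ for each $l$.*

*Proof.* Take $q\in F(S)$. By (2.2),

$$\eta_j:=\frac1{n_j}\sum_{l=0}^{n_j-1}\|S^lz_j-S_{n_j}z_j\|^2\le\|z_j-q\|^2-\|S_{n_j}z_j-q\|^2\to0 .$$

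Choose positive integers $m_j\le n_j$ with $m_j\to\infty$ and $m_j\eta_j\to0$. The sum contains at least $n_j/(2m_j)$ disjoint blocks of $m_j$ consecutive terms, so one block has sum at most $2m_j\eta_j$. Let $p_j$ be the first orbit point in that block. Then $\|S^lp_j-S_{n_j}z_j\|^2\le2m_j\eta_j$ for $0\le l<m_j$, which proves the lemma. □

From now on, $S,T\colon C\to C$ are quasi-nonexpansive and $F=F(S)\cap F(T)\ne\emptyset$. In all convergence results, $z_n,w_n\in C$ may differ from the right-hand sides in (1.1) by *inner errors* that tend strongly to $0$. Taking $\lambda_n=\lambda'_n=1$ thus covers all inner sequences asymptotic to $\{x_n\}$. We write

$$\varepsilon_n=1-\lambda_n,\qquad\varepsilon_n'=1-\lambda_n',\qquad Z_n=S_nz_n,\qquad W_n=T_nw_n .$$

The function $g_n$ is affine:

$$g_n(h)=g_n(x_n)-2\langle k_n,h-x_n\rangle,\qquad k_n=b_n(Z_n-z_n)+c_n(W_n-w_n).\tag{2.3}$$

The next lemma collects the standard part of the argument; compare [4, 12, 16, 17].

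**Lemma 2.4.** *Both methods are well defined, all the sequences above are bounded, $x_{n+1}-x_n\to0$, and*

$$\|y_n-x_n\|\le\bigl(b_n\|z_n-x_n\|^2+c_n\|w_n-x_n\|^2\bigr)^{1/2}+o(1).\tag{2.4}$$

*For (1.2), if one weak cluster point of $\{x_n\}$ lies in $F$, then $x_n\to P_Fx$. For (1.3), $\{x_n\}$ converges strongly, and its limit equals $P_Fu$ if it lies in $F$.*

*Proof.* For $q\in F$, we have $\|Z_n-q\|\le\|z_n-q\|$ and $\|W_n-q\|\le\|w_n-q\|$. Hence $g_n(q)\le0$ by convexity.

For (1.2), induction and (2.1) give $F\subset C_n\cap Q_n$ and $x_n=P_{Q_n}x$. Thus

$$\|x-x_n\|^2+\|x_n-h\|^2\le\|x-h\|^2\quad\text{for }h=x_{n+1}\text{ and }h=P_Fx .$$

So $\|x-x_n\|$ increases to a limit $d\le\|x-P_Fx\|$, and $x_{n+1}-x_n\to0$. A weak cluster point $v\in F$ gives $\|x-P_Fx\|\le\|x-v\|\le d$. The displayed inequality then yields $x_n\to P_Fx$.

For (1.3), we have $F\subset C_{n+1}\subset C_n$. Put $\bar u_n=P_{C_n}u$. For $m\ge n$,

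$$\|u-\bar u_n\|^2+\|\bar u_n-\bar u_m\|^2\le\|u-\bar u_m\|^2\le\|u-P_Fu\|^2 .$$

Hence $\bar u_n$ converges to some $v$ with $\|u-v\|\le\|u-P_Fu\|$. Since $\|x_n-\bar u_n\|\le\|u_n-u\|$ for $n\ge2$, also $x_n\to v$. If $v\in F$, then $v=P_Fu$.

In both cases, quasi-nonexpansiveness bounds the remaining sequences. Finally, $g_n(x_{n+1})\le0$ and (2.3) give $\limsup g_n(x_n)\le0$, which implies (2.4). □

**Lemma 2.5.** *Assume (1.4) and (A). For either method, the sequences $z_n-x_n$, $w_n-x_n$, $Z_n-z_n$, and $W_n-w_n$ tend to $0$ along a common infinite set $J\subset\mathbb N$.*

*Proof.* Choose $J$ along which $\lambda_n,\lambda_n'\to1$. The first two sequences tend to $0$ along $J$. By (2.4), so do $y_n-x_n$ and $k_n$.

For $q\in F$, the inequality $\|Z_n-q\|\le\|z_n-q\|$ says that $\|Z_n-z_n\|^2\le-2\langle Z_n-z_n,z_n-q\rangle$, and likewise for $W_n$. Therefore, along $J$,

$$b_n\|Z_n-z_n\|^2+c_n\|W_n-w_n\|^2\le-2\langle k_n,x_n-q\rangle+o(1)\to0 .$$

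Now use (1.4). □

## 3. CQ method

We begin with the exact form of the first part of Theorem 1.1.

**Theorem 3.1.** *Let $S,T\colon C\to C$ be quasi-nonexpansive and $\infty$-demiclosed, with $F\ne\emptyset$. Assume (1.4) and (A). Then the sequence (1.2) converges strongly to $P_Fx$.*

*Proof.* Shrink the set $J$ of Lemma 2.5 so that $x_n\rightharpoonup v$ along $J$. Then $z_n\rightharpoonup v$ and $w_n\rightharpoonup v$ along $J$. Lemma 2.3, applied to $S$ and to $T$, gives $v\in F$. Apply Lemma 2.4. □

The proof of the converse uses a slow rotation through successive coordinate planes, a device familiar from [6, 8].

**Theorem 3.2.** *Let $C=H$ be infinite-dimensional, and let the basic parameters satisfy (1.4) but not (A). Then there are a quasi-nonexpansive mean-demiclosed mapping $S$ with $F(S)=\{0\}$, a point $x$, and remaining coefficients in (1.1) with the following property. For $T=I$ and zero inner errors, the sequence (1.2) converges weakly, but not strongly, to a nonzero point.*

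*Proof.* Choose $\delta\in(0,1/4]$ and $N\ge4$ such that

$$b_n\ge\delta,\qquad c_n\ge\delta,\qquad\max\{\varepsilon_n,\varepsilon_n'\}\ge\delta\qquad(n\ge N).\tag{3.1}$$

Call $n\ge N$ of the *first kind* if $\varepsilon_n\ge\delta$, and of the *second kind* otherwise. Put $\rho_n=b_n$ or $\rho_n=c_n$, respectively, so that $\delta\le\rho_n\le1-\delta$.

Since $T=I$, we have $W_n=w_n$. For any $s\in[0,\varepsilon_n]$, the choice $\mu_n=s$, $\nu_n=\varepsilon_n-s$ gives $z_n=x_n+s(Sx_n-x_n)$. The same applies to $w_n$ with $s\in[0,\varepsilon'_n]$.

*Step 1: two constructions.* Fix orthonormal vectors $e,f_1,f_2,\dots$ with closed span $H_0$, and mutually orthogonal planes $\Pi_1,\Pi_2,\dots$ in $H_0^\perp$.

Let $p,o\in H_0$ with $\|o\|<\|p\|$. To *attach to $p$ a chain of length $m$ with center $o$* at stage $n$ means to prescribe

$$Sp=o^1,\qquad So^i=o^{i+1}\quad(1\le i<m).$$

If $m=1$, we take $o^1=o$. If $m\ge2$, the points $o^i$ are equally spaced on a circle in $o+\Pi_n$ with center $o$. Its radius is positive, at most $1/n$, and so small that the common norm of the $o^i$ is less than $\|p\|$. The mean of the chain is $o$. We attach at most one chain at each stage, and put $S=0$ wherever no value is prescribed.

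Next, there are pairwise nonproportional vectors $r_0=f_1,r_1,r_2,\dots$ in the span of the $f_i$ such that

$$1\le\|r_j\|\le2,\qquad\langle r_{j+1}-r_j,r_j\rangle=0,\qquad r_j\rightharpoonup0 .$$

Indeed, rotate from the direction $f_i$ to $f_{i+1}$ in $m_i=2^{i+2}$ equal steps, dividing the length by $\cos(\pi/(2m_i))$ at each step. The product of all these cosines is at least $1-\sum_i\pi^2/(8m_i)>1/2$.

Put $t=\delta^3/4$, $D=7/(\delta t)$, and $x=(D+t)e$. The integer $M\ge N$ below will be taken sufficiently large.

*Step 2: the stages $n<M$.* Define

$$\sigma_1=1,\qquad\sigma_{n+1}=\Bigl(1-\frac{(n-1)b_n}{2n}\Bigr)\sigma_n ,$$

so that $0<\sigma_n\to0$. Let $k=r_0-De$. The function $s\mapsto\|x+sk\|$ strictly decreases on $[0,s_*]$, where $s_*=D(D+t)/(D^2+1)>1$. Take $M$ so large that $1/(1-\sigma_M)\le s_*$, and put

$$o=x+\frac{k}{1-\sigma_M},\qquad p_n=o+\sigma_n(x-o)\quad(n\le M).$$

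Then $p_1=x$, $p_M=te+r_0$, and $\|o\|<\|p_n\|$.

For $n<M$, choose $z_n=w_n=x_n$. If $(n-1)b_n>0$, attach to $p_n$ a chain of length $n-1$ with center $o$. When $x_n=p_n$, we get

$$y_n=p_n+\frac{(n-1)b_n}{n}(o-p_n),\qquad\frac{p_n+y_n}2=p_{n+1}.$$

Thus either $C_n=H$ and $p_{n+1}=p_n$, or $C_n=\{h:\langle k,h-p_{n+1}\rangle\ge0\}$. In both cases $x_{n+1}=p_{n+1}$.

*Step 3: the stages $n\ge M$.* Put

$$v_n=r_{n-M},\qquad p_n=te+v_n,\qquad p_n'=te-v_n,\qquad\kappa_n=\frac tD(p_{n+1}-x)=-te+\frac tDv_{n+1},$$

and prescribe $Sp_n=p_n'$. Note that $t\le\|\kappa_n\|\le2t$. Consider

$$G_n(s)=\|b_n\kappa_n-2\rho_nsv_n\|^2-4\rho_ns^2\|v_n\|^2-\frac{2b_nt}D\|v_{n+1}-v_n\|^2 .$$

Since $\|v_{n+1}-v_n\|^2\le3$, we have $G_n(0)\ge b_nt(\delta t-6/D)>0$. Since $\sqrt{\rho_n}-\rho_n\ge\delta^2/2$, we have

$$\|b_n\kappa_n\|\le\delta^3/2<2\delta(\sqrt{\rho_n}-\rho_n)\|v_n\|,$$

and hence $G_n(\delta)<0$. Choose a root $s_n\in(0,\delta)$ of $G_n$, and put

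$$p_n''=p_n+s_n(Sp_n-p_n)=te+(1-2s_n)v_n .$$

Suppose that $x_n=p_n$.

- If $n$ is of the first kind, take $z_n=p_n''$ and $w_n=p_n$. Attach to $p_n''$ a chain of length $n-1$ with center $o_n=p_n''+\frac n{n-1}\kappa_n$.
- If $n$ is of the second kind, take $z_n=p_n$ and $w_n=p_n''$. Attach to $p_n'$ a chain of length $n-2$ with center $o_n=p_n+\frac{n\kappa_n+2v_n}{n-2}$.

In both cases,

$$\|o_n-z_n-\kappa_n\|\le\frac5{n-2},\qquad\|z_n+\kappa_n\|^2\le\|z_n\|^2-t^2+\frac{8t}D+\frac{4t^2}{D^2}\le\|z_n\|^2-\frac{t^2}2 .$$

Thus $\|o_n\|<\|z_n\|$ for all $n\ge M$ if $M$ is large in terms of $t$. As $\|p_n'\|=\|p_n\|$, the chains can be attached. Moreover, $z_n+\kappa_n$ is a bounded linear combination of $v_n$ and $v_{n+1}$, so $o_n\rightharpoonup0$.

The centers were chosen so that $Z_n=z_n+\kappa_n$. Hence $k_n=b_n\kappa_n$, and (2.3) gives $g_n(p_{n+1})=G_n(s_n)=0$. It follows that

$$C_n=\{h:\langle p_{n+1}-x,h-p_{n+1}\rangle\ge0\},\qquad P_{C_n}x=p_{n+1}.$$

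Also $\langle x-p_n,p_n-p_{n+1}\rangle=0$, so $p_{n+1}\in Q_n$ and $x_{n+1}=p_{n+1}$. By induction, $x_n=te+v_n$ for $n\ge M$. This sequence converges weakly, but not strongly, to $te$.

*Step 4: properties of $S$.* No point receives two prescriptions. The points $p_n,p_n',p_n''$ with $n\ge M$ are distinct and have $e$-coordinate $t$. The points to which chains were attached in Step 2 are distinct and have larger $e$-coordinates, while $o$ has a smaller one. Points on the circles are distinguished by their nonzero components in the planes $\Pi_n$. By construction, $\|Sp\|\le\|p\|$ for all $p$, and $F(S)=\{0\}$.

For each $p$, the nonzero points $S^lp$ with $l\ge2$ belong to a single chain and occur without repetition. Fix $h\in H$. Let $\eta_n$ be the maximum of $|\langle\cdot,h\rangle|$ on the chain of stage $n$, or $0$ if there is no such chain. Then $\eta_n\to0$, and

$$|\langle S_mp,h\rangle|\le\frac{2\|p\|\|h\|}m+\sup_n\,\min\{1,n/m\}\,\eta_n .$$

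The right-hand side tends to $0$ as $m\to\infty$, uniformly for bounded $p$. Therefore $S$ is mean-demiclosed. □

For nonexpansive mappings, and in finite dimensions, oscillating weights can replace (A). Put

$$\begin{gathered}
d_n=\sqrt{b_n\varepsilon_n^2+c_n\varepsilon_n'^2},\\
\varphi_n=b_n-2c_n(1+\varepsilon_n')-2d_n,\qquad\psi_n=c_n-2b_n(1+\varepsilon_n)-2d_n .
\end{gathered}$$

**Theorem 3.3.** *Let $S,T\colon C\to C$ be quasi-nonexpansive with $F\ne\emptyset$. Suppose that either*

(i) *$S,T$ are nonexpansive, or*

(ii) *$S,T$ are mean-demiclosed and $\dim H<\infty$.*

*If $\limsup\min\{\varphi_n,\psi_{n+1}\}>0$, then the sequence (1.2) converges strongly to $P_Fx$.*

*Proof.* Choose $\delta\in(0,1)$ and an infinite set $J$ such that $\varphi_n,\psi_{n+1}\ge\delta$ for $n\in J$. For these $n$, we have $b_n,c_{n+1}\ge\delta$ and $\varepsilon_n,\varepsilon_{n+1}'<1/2$. Limits below are taken along $J$.

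Suppose that a bounded sequence $R_n\ge0$ satisfies, for $j=n$ and $j=n+1$,

$$\begin{aligned}
\|z_j-x_j\|&\le\varepsilon_jR_n+o(1),&\|Z_j-x_j\|&\le(1+\varepsilon_j)R_n+o(1),\\
\|w_j-x_j\|&\le\varepsilon'_jR_n+o(1),&\|W_j-x_j\|&\le(1+\varepsilon'_j)R_n+o(1).
\end{aligned}\tag{3.2}$$

Then (2.4) gives

$$b_n\|Z_n-x_n\|\le\|y_n-x_n\|+c_n\|W_n-x_n\|\le\tfrac12(b_n-\varphi_n)R_n+o(1).$$

Together with the symmetric estimate at $n+1$, this yields

$$M_n:=\max\{\|Z_n-x_n\|,\|W_{n+1}-x_{n+1}\|\}\le\tfrac12(1-\delta)R_n+o(1).\tag{3.3}$$

(i) For every $n$, put

$$R_n=\max\{\|Ux_n-x_n\|:U\in\{S,T,S_n,T_n\}\}.$$

The means are nonexpansive, $x_{n+1}-x_n\to0$, and $S_{n+1}-S_n=(S^n-S_n)/(n+1)$. Hence each of the four quantities in this maximum changes by $o(1)$ from $n$ to $n+1$. By (1.1) and nonexpansiveness of the means, (3.2) holds.

Sum the inequalities $\|S^{l+1}z_n-SZ_n\|^2\le\|S^lz_n-Z_n\|^2$ and use (2.2). This gives the classical estimate $n\|Z_n-SZ_n\|^2\le\|z_n-SZ_n\|^2$. Consequently,

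$$\|Sx_n-x_n\|\le2M_n+o(1),\qquad\|S_nx_n-x_n\|\le M_n+\|z_n-x_n\|\le M_n+\tfrac12R_n+o(1).$$

The same bounds hold for $T$, by arguing at $n+1$. Now (3.3) implies $R_n\le(1-\delta/2)R_n+o(1)$, so $R_n\to0$ along $J$. By demiclosedness, $\{x_n\}$ has a weak cluster point in $F$.

(ii) Shrink $J$ so that $x_n\to v$, and hence $x_{n+1}\to v$. Put

$$R_n=R=2\max\{\operatorname{dist}(v,F(S)),\operatorname{dist}(v,F(T))\}.$$

Comparison with $P_{F(S)}v$ gives $\|S^lp-v\|\le\|p-v\|+R$ for all $p\in C$ and $l\ge0$. The same holds for $T$, and (3.2) follows.

All cluster points of $\{Z_n\}$ lie in $F(S)$, and those of $\{W_n\}$ lie in $F(T)$. So $\liminf M_n\ge R/2$. By (3.3), $R=0$, that is, $v\in F$.

In both cases, Lemma 2.4 finishes the proof. □

**Corollary 3.4.** *Let $S,T$ be as in Theorem 3.3, satisfying (i) or (ii). Suppose that $\lambda_n,\lambda_n'\ge\lambda_*>1/2$ for all large $n$. Take $0<\eta<(2\lambda_*-1)/5$ and*

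$$(a_n,b_n,c_n)=\begin{cases}(\eta,1-2\eta,\eta),&n\text{ odd},\\(\eta,\eta,1-2\eta),&n\text{ even}.\end{cases}\tag{3.4}$$

*Then the sequence (1.2) converges strongly to $P_Fx$.*

*Proof.* For large odd $n$, both $\varphi_n$ and $\psi_{n+1}$ are at least $1-5\eta-2(1-\lambda_*)>0$. □

**Example 3.5.** No choice of weights lowers the threshold $1/2$. Let $\lambda_n,\lambda_n'\le1/2$ for all $n$. Take $S=T=-I$ on $\mathbb R$, $\mu_n=\varepsilon_n$, $\mu_n'=\varepsilon_n'$, $x=u_n=1$, and zero inner errors. If $x_n=1$, then $z_n\le Z_n\le0$ and $w_n\le W_n\le0$. Convexity gives $g_n(1)\le0$. Thus both methods stay at $1$, although $F=\{0\}$.

## 4. Shrinking projection method

The second part of Theorem 1.1 has the following exact form.

**Theorem 4.1.** *Let the basic parameters satisfy (1.4).*

(i) *Suppose that (A) holds. If $S,T\colon C\to C$ are quasi-nonexpansive and $\infty$-closed with $F\neq\emptyset$, then (1.3) converges strongly to $P_Fu$.*

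(ii) *Suppose that (A) fails and $C=H$ is infinite-dimensional. Then there are quasi-nonexpansive mean-closed $S,T$ with $F\ne\emptyset$, remaining coefficients, and data $x,\{u_n\}$ such that (1.3), with zero inner errors, converges to a point outside $F$.*

*Proof.* (i) By Lemma 2.4, $x_n\to v$ for some $v$. Lemmas 2.5 and 2.3 give $v\in F$, so $v=P_Fu$.

(ii) We use $T=I$, (3.1), the numbers $\rho_n$, and the chains from the proof of Theorem 3.2. Let $t\in(0,1)$ be small and $M\ge N$ large. Put $x=0$ and $u_n=0$ for $n<M$, so that $C_M=H$. For $n\ge M$, choose pairwise nonproportional unit vectors $u_n\to e$ in the span of $e,f_1$. Prescribe $Su_n=-u_n$, and suppose that $x_n=u_n$.

If $n$ is of the first kind, take $(z_n,w_n)=((1-2\delta)u_n,u_n)$ and attach a chain of length $n-1$ to $z_n$. Otherwise take $(z_n,w_n)=(u_n,(1-2\delta)u_n)$ and attach a chain of length $n-2$ to $-u_n$. In both cases, the center is

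$$o_n=(1-t)z_n+t\|z_n\|f_n,$$

whose norm is less than $\|z_n\|$. With $S=0$ elsewhere, $S$ is quasi-nonexpansive and $F(S)=\{0\}$.

We have $\|k_n\|\le2t+2/n$. By (2.3), for $\|h\|\le1$,

$$g_n(h)=-4\delta^2\rho_n(1-\rho_n)+O(t+1/M),$$

with an absolute implied constant. This is negative for suitable $t$ and $M$. Hence every $C_n$ contains the unit ball, and $x_n=u_n\to e\notin F$.

It remains to show that $S$ is mean-closed. Suppose that $\{p_j\}$ is bounded, $m_j\to\infty$, and $S_{m_j}p_j\to v$. Each orbit meets at most one chain, and the chain of stage $n$ has radius at most $1/n$. Thus

$$S_{m_j}p_j=\gamma_jo_{n_j}+o(1),\qquad0\le\gamma_j\le\min\{1,n_j/m_j\},$$

for suitable $n_j\ge M$. If $\{n_j\}$ has a bounded subsequence, then $\gamma_j\to0$ along it. Otherwise $\langle S_{m_j}p_j,f_{n_j}\rangle\to0$ by strong convergence, which again forces $\gamma_j\to0$. In either case $v=0$. □

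**Remark 4.2.** With inner errors allowed, the class of mappings in (i) cannot be enlarged within the quasi-nonexpansive ones. Suppose that $p_j\to v\notin F(S)$ and $S^lp_j-p_j\to0$ for every $l$. Take $T=I$, $\lambda_n=\lambda_n'=1$, $a_n=b_n=c_n=1/3$, and $x=u_n=v$. For some $q\in F(S)$, put $w_n=v+(q-v)/n$. Choose $z_n=p_{j_n}$ with $j_n\ge n$ and $\|Z_n-v\|\le\|w_n-v\|/2$. Inductively $g_n(v)\le0$, so $x_n=v$ for all $n$.

We now return to mean-demiclosed mappings. For $\alpha,\beta\ge0$, put $m=\max\{\alpha,\beta\}$ and

$$\Gamma=\{\zeta\in\mathbb C:|\zeta-\alpha|=\alpha\ \text{ or }\ |\zeta+\beta|=\beta\}.$$

Define

$$\begin{aligned}
\Phi_n(\alpha,\beta)&=b_n\alpha-c_n\beta-\max_{\zeta\in\Gamma}\Bigl\{c_n|\varepsilon_n'\zeta+\beta|+\sqrt{4b_n\varepsilon_n^2m^2+c_n\varepsilon_n'^2|\zeta|^2}\Bigr\},\\
\Psi_n(\alpha,\beta)&=c_n\beta-b_n\alpha-\max_{\zeta\in\Gamma}\Bigl\{b_n|\varepsilon_n\zeta-\alpha|+\sqrt{b_n\varepsilon_n^2|\zeta|^2+4c_n\varepsilon_n'^2m^2}\Bigr\}.
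\end{aligned}$$

In the proof below, $\alpha$ and $\beta$ are the distances from $\lim x_n$ to $F(S)$ and $F(T)$. The two functions depend only on the basic parameters and are positively homogeneous. They are interchanged when the roles of the two mappings are. If $\alpha\ge\beta$, the first maximum is attained at $\zeta=2\alpha$, so

$$\Phi_n(\alpha,\beta)=(b_n-2c_n\varepsilon_n'-2d_n)\alpha-2c_n\beta\ge\alpha\varphi_n\qquad(\alpha\ge\beta).\tag{4.1}$$

Our second condition is

$$\limsup_{n\to\infty}\max\{\Phi_n(\alpha,\beta),\Psi_n(\alpha,\beta)\}\ge0\quad\text{for all }\alpha,\beta>0.\tag{B}$$

**Theorem 4.3.** *Let the basic parameters satisfy (1.4).*

(i) *Suppose that (A) or (B) holds. If $S,T\colon C\to C$ are quasi-nonexpansive and mean-demiclosed with $F\ne\emptyset$, then (1.3) converges strongly to $P_Fu$.*

(ii) *Suppose that both (A) and (B) fail. Then there are such mappings on $C=H=\mathbb R^3$, remaining coefficients, data $x,\{u_n\}$, and vanishing inner errors for which (1.3) converges to a point outside $F$. If $\lambda_n,\lambda_n'<1$ for all large $n$, the inner errors can be taken to be zero.*

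*Proof of* (i). By Lemma 2.1 and Theorem 4.1, we may assume (B). After a translation, $x_n\to0$. Put

$$p=P_{F(S)}0,\qquad r=P_{F(T)}0,\qquad\alpha=\|p\|,\qquad\beta=\|r\| .$$

By Lemma 2.4, it suffices to prove $\alpha=\beta=0$. Suppose otherwise. By symmetry, assume $\alpha>0$.

Let $B_S$ and $B_T$ be the closed balls with centers $p,r$ and radii $\alpha,\beta$. The points $Sx_n,S_nx_n$ lie within $o(1)$ of $B_S$, and $Tx_n,T_nx_n$ lie within $o(1)$ of $B_T$. Therefore

$$\|z_n\|\le2m\varepsilon_n+o(1),\qquad w_n=\varepsilon_n'\omega_n+o(1)\quad\text{with }\omega_n\in\operatorname{conv}(B_S\cup B_T).$$

By (2.1), $\langle h,p\rangle\ge\alpha^2$ for $h\in F(S)$. Mean-demiclosedness thus gives $\liminf\langle Z_n,p\rangle\ge\alpha^2$. Also $\|W_n-r\|\le\|w_n-r\|$. With $\gamma=\beta+\langle r,p\rangle/\alpha\ge0$, we obtain

$$\|y_n\|\ge\frac{\langle y_n,p\rangle}\alpha\ge b_n\alpha-c_n\beta+c_n\gamma-c_n\|w_n-r\|-o(1).$$

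Together with (2.4), this yields

$$b_n\alpha-c_n\beta+c_n\gamma\le c_n\|\varepsilon_n'\omega_n-r\|+\sqrt{4b_n\varepsilon_n^2m^2+c_n\varepsilon_n'^2\|\omega_n\|^2}+o(1).\tag{4.2}$$

Apart from $o(1)$, the right-hand side is convex in $\omega_n$, so it suffices to bound it on the two balls. On $B_S$, it is at most the expression in braces in $\Phi_n$ at $\zeta=2\alpha$. For $\omega\in B_T$, we have $2\langle\omega,r\rangle\ge\|\omega\|^2$. Choosing $\zeta$ with $|\zeta+\beta|=\beta$ and $|\zeta|=\|\omega\|$, we get

$$\|\varepsilon_n'\omega-r\|^2\le\beta^2-\varepsilon_n'(1-\varepsilon_n')\|\omega\|^2=|\varepsilon_n'\zeta+\beta|^2 .$$

Hence (4.2) implies

$$\Phi_n(\alpha,\beta)\le-c_n\gamma+o(1).\tag{4.3}$$

Suppose that $\beta>0$. A point of $F$ has positive inner product with both $p$ and $r$. These vectors therefore do not have opposite directions, so $\gamma>0$. By (1.4) and (4.3), $\limsup\Phi_n(\alpha,\beta)<0$. Symmetrically, $\limsup\Psi_n(\alpha,\beta)<0$. This contradicts (B).

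Suppose that $\beta=0$. For $0<\beta'\le\alpha$, (4.1) and (4.3) give $\Phi_n(\alpha,\beta')\le-2c_n\beta'+o(1)$. Moreover, $\Psi_n(\alpha,\beta')\le\beta'-b_n\alpha$. For small $\beta'$, this again contradicts (B). □

*Proof of* (ii). First assume that $\varepsilon_n,\varepsilon_n'>0$ for all large $n$. By symmetry and homogeneity, we may suppose that (B) fails at $(1,\beta)$ with $0<\beta\le1$. Choose $\delta\in(0,1)$ and $N\ge4$ such that (3.1) holds and

$$\varepsilon_n,\varepsilon_n'>0,\qquad\Phi_n(1,\beta)\le-\delta,\qquad\Psi_n(1,\beta)\le-\delta\qquad(n\ge N).$$

Put $\delta_1=\delta^2\beta$.

*Step 1: a planar configuration.* Fix $n\ge N$ and omit this index. For $\zeta\in\Gamma$, put

$$\Delta(\zeta)=\sqrt{b\varepsilon^2|\zeta|^2+4c\varepsilon'^2}.$$

We claim that there are $\zeta$, with $|\zeta-1|=1$ or $\zeta=-2\beta$, and real numbers $X,Y$ such that

$$\max\{1,\operatorname{Re}\varepsilon\zeta\}\le X\le1+|\varepsilon\zeta-1|,\qquad-2\beta-2\varepsilon'\le Y\le-\beta,\tag{4.4}$$

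$$|bX+cY|\le\Delta(\zeta)-\delta_1.\tag{4.5}$$

For fixed $\zeta$, the values of $bX+cY$ allowed by (4.4) fill the interval with endpoints

$$\ell^-=b\max\{1,\operatorname{Re}\varepsilon\zeta\}-2c(\beta+\varepsilon'),\qquad\ell^+=b+b|\varepsilon\zeta-1|-c\beta .$$

Observe that

$$\operatorname{Re}\varepsilon\zeta\ge1\quad\Longrightarrow\quad\ell^-\le b\varepsilon|\zeta|-2c\beta\le\Delta(\zeta)-\delta_1.\tag{4.6}$$

If $b\ge2c(\beta+\varepsilon')$, take $\zeta=2$ and the value $\ell^-\ge0$. When $2\varepsilon\le1$, we have $\ell^--\Delta(2)=\Phi(1,\beta)\le-\delta$ by (4.1). Otherwise (4.6) applies. Thus (4.5) holds.

If $b<2c(\beta+\varepsilon')$, let $\zeta$ maximize $b|\varepsilon\zeta-1|+\Delta(\zeta)$ on $\Gamma$. On the circle $|\zeta+\beta|=\beta$, both terms are largest at $-2\beta$, so $\zeta$ can be taken of the required form. We have

$$\ell^++\Delta(\zeta)=-\Psi(1,\beta)\ge\delta .\tag{4.7}$$

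Also $\Delta(\zeta)\ge\delta_1$. This is clear if $\varepsilon'\ge\delta$. If $\varepsilon\ge\delta$, it follows from

$$b+2b\varepsilon\beta\le b|\varepsilon\zeta-1|+\Delta(\zeta)\le b+2\Delta(\zeta).$$

Now take the value in $[\ell^-,\ell^+]$ nearest to $0$. If it is $0$, then (4.5) holds. If it is $\ell^+<0$, use (4.7). If it is $\ell^->0$, then $\operatorname{Re}\varepsilon\zeta>1$ and (4.6) applies. The claim is proved.

Denote these choices by $\zeta_n,X_n,Y_n$. Then $|X_n|,|Y_n|\le4$. Moreover,

$$\varepsilon_n=1\ \text{ and }\ |\zeta_n-1|=1\quad\Longrightarrow\quad\zeta_n=X_n=2.\tag{4.8}$$

Indeed, for $\varepsilon=1$ the term $|\varepsilon\zeta-1|$ is constant on that circle, while $\Delta$ strictly increases with $|\zeta|$.

*Step 2: the fixed point sets.* Identify $H$ with $\mathbb C\times\mathbb R$, and call the last coordinate the height. For a small $\tau\in(0,1)$, put $q=(0,3\tau+8/\tau)$ and

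$$K_S=[q,(1,2\tau)]+\mathbb R_+(1,0),\qquad K_T=[q,(-\beta,3\tau)]+\mathbb R_+(-1,0),$$

where brackets denote segments. These sets are closed and convex, and $K_S\cap K_T=\{q\}$.

A move $(\omega,t)\mapsto(\omega',t')$ with $|\omega'|\le4$ does not increase the distance to any point of $K_S$ if

$$|\omega'-1|\le|\omega-1|,\qquad\operatorname{Re}\omega'\ge\operatorname{Re}\omega,\qquad t+\tau\le t'\le2\tau.\tag{4.9}$$

To see this, note that the decrease in squared distance is an affine function of the point. It is nonnegative at $(1,2\tau)$ and nondecreasing in the direction $(1,0)$. At $q$, it is at least $\tau\cdot16/\tau-|\omega'|^2\ge0$. The same conclusion holds for $K_T$ if

$$|\omega'+\beta|\le|\omega+\beta|,\qquad\operatorname{Re}\omega'\le\operatorname{Re}\omega,\qquad t+\tau\le t'\le3\tau.\tag{4.10}$$

*Step 3: the mappings.* For $n\ge N$, let $u_n=(0,t_n)$, where $t_n\in(-\tau/n,0)$ is specified below. Put $s_n=\zeta_n$ if $|\zeta_n-1|=1$, and $s_n=2$ if $\zeta_n=-2\beta$. Prescribe

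$$Su_n=(s_n,t_n+\tau),\qquad S(Su_n)=(2,2\tau),\qquad Tu_n=(-2\beta,t_n+\tau).$$

The point $(2,2\tau)\in K_S$ will be fixed by $S$. Choose $\mu_n=\varepsilon_n$ in the first case and $\nu_n=\varepsilon_n$ in the second. Always choose $\xi_n'=\varepsilon_n'$. When $x_n=u_n$, these choices give

$$z_n=(\varepsilon_n\zeta_n,\,t_n+\varepsilon_n\tau),\qquad w_n=\lambda_n'u_n+\varepsilon_n'S_nu_n=:(\omega_n,t_n').$$

Here $\omega_n=\varepsilon_n'(s_n+2n-4)/n$. Thus $\operatorname{Re}\omega_n\ge0$ and $|\omega_n-2\varepsilon_n'|\le4/n$. Also $t_n<t_n'\le2\tau$. Prescribe

$$Sz_n=(X_n,2\tau),\qquad Tw_n=(Y_n^*,3\tau),\qquad Y_n^*=\max\{Y_n,-\beta-|\omega_n+\beta|\}.$$

Then $Sz_n\in K_S$, $Tw_n\in K_T$, and $|Y_n^*-Y_n|\le4/n$. At all other points, put $S=P_{K_S}$ and $T=P_{K_T}$, respectively.

The heights of $u_n,Su_n,z_n,w_n$ are strictly increasing affine functions of $t_n$. We choose $t_n$ inductively so that they differ from all such heights at earlier stages. Within one stage, the only possible double prescription is at $z_n=Su_n$, where the two values agree by (4.8). So $S$ and $T$ are well defined.

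All prescribed moves satisfy (4.9) or (4.10) and start outside the corresponding set. Hence $S,T$ are quasi-nonexpansive, with $F(S)=K_S$ and $F(T)=K_T$. Moreover, $S^2p\in K_S$ and $T^2p\in K_T$ for all $p$. It follows that $S_n-S^2$ and $T_n-T^2$ tend to $0$ uniformly on bounded sets. Both mappings are therefore mean-demiclosed.

*Step 4: the iteration.* Put $x=q$ and $u_n=q$ for $n<N$, so that $C_N=H$. If $n\ge N$ and $x_n=u_n$, then

$$Z_n=(X_n,0)+O(\tau+1/n),\qquad W_n=(Y_n,0)+O(\tau+1/n).$$

For $\|h\|\le\tau$, (4.5) gives

$$g_n(h)=(b_nX_n+c_nY_n)^2-\Delta(\zeta_n)^2+O(\tau+1/n)\le-\delta_1^2+O(\tau+1/n),$$

with absolute implied constants. Choose $\tau$ small and $N$ large enough to make this negative. By induction, every $C_n$ contains the ball $\{\|h\|\le\tau\}$, and $x_n=u_n\to0\notin F=\{q\}$.

Finally, for general parameters, apply this construction with $\varepsilon_n,\varepsilon_n'$ replaced by $\max\{\varepsilon_n,1/n\}$ and $\max\{\varepsilon_n',1/n\}$. Conditions (A) and (B) still fail, since the quantities in them change by $o(1)$. The resulting $z_n,w_n$ satisfy (1.1) for the original basic parameters, up to inner errors $O(1/n)$. □

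**Corollary 4.4.** *Let $S,T\colon C\to C$ be quasi-nonexpansive and mean-demiclosed with $F\ne\emptyset$, in any real Hilbert space. With the parameters of Corollary 3.4, the sequence (1.3) converges strongly to $P_Fu$.*

*Proof.* We have $\limsup\varphi_n>0$ and $\limsup\psi_n>0$. By (4.1) and its symmetric counterpart, (B) holds. □

By Example 3.5, the threshold $1/2$ is again optimal. The last result identifies how much oscillation is needed before the inner parameters can stay away from $1$.

**Corollary 4.5.** *For weights $a_n,b_n,c_n$ satisfying (1.4), the following are equivalent.*

(i) *There is $\lambda_*\in[0,1)$ such that, whenever $\lambda_n,\lambda_n'\ge\lambda_*$ for all $n$, the sequence (1.3) converges strongly to $P_Fu$ for all $H$ and $C$, all quasi-nonexpansive mean-demiclosed $S,T$ with $F\neq\emptyset$, and all remaining data.*

(ii) $\displaystyle\limsup_{n\to\infty}\frac{b_n}{c_n}>4\liminf_{n\to\infty}\frac{b_n}{c_n}$.

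*The equivalence holds whether or not inner errors are allowed.*

*Proof.* Assume (ii), and choose $\rho$ with $2\liminf b_n/c_n<\rho<\frac12\limsup b_n/c_n$. By (1.4), both $b_n-2\rho c_n$ and $c_n-2b_n/\rho$ have positive upper limits. If $\varepsilon_n,\varepsilon_n'\le\varepsilon$, the bound $|\zeta|\le2m$ on $\Gamma$ gives

$$\begin{aligned}
\Phi_n(\alpha,\beta)&\ge\alpha\bigl(b_n-2\rho c_n-4\varepsilon\max\{1,\rho\}\bigr)&&(\beta\le\rho\alpha),\\
\Psi_n(\alpha,\beta)&\ge\beta\bigl(c_n-2b_n/\rho-4\varepsilon\max\{1,1/\rho\}\bigr)&&(\beta\ge\rho\alpha).
\end{aligned}$$

So (B) holds for small $\varepsilon$, and (i) follows from Theorem 4.3.

If (ii) fails, put $\rho=\frac12\limsup b_n/c_n$. Then $b_n-2\rho c_n$ and $\rho c_n-2b_n$ have nonpositive upper limits. Let $\varepsilon_n=\varepsilon_n'=\varepsilon\in(0,1]$ be any constant. Taking $\zeta=0$ in the maxima gives

$$\Phi_n(1,\rho)\le b_n-2\rho c_n-2\varepsilon\sqrt{b_n},\qquad\Psi_n(1,\rho)\le\rho c_n-2b_n-2\varepsilon\sqrt{c_n}.$$

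Thus both (A) and (B) fail. Theorem 4.3 provides a counterexample with zero inner errors. □

## 5. Concluding Remarks

Under (1.4), condition (A) is the exact replacement for $\lambda_n,\lambda_n'\to1$ in both of Kondo's theorems in infinite dimensions. It requires no lower bound on $a_n$ and works for larger classes of mappings.

For mean-demiclosed mappings, the two projection methods have different parameter ranges. For example, take $\lambda_n=\lambda_n'=3/4$ and the weights (3.4) with $\eta=1/20$. The shrinking projection method then always finds the nearest common fixed point, whereas the CQ method can fail in every infinite-dimensional space.

For the CQ method restricted to nonexpansive mappings or to finite dimensions, we have shown that the threshold $1/2$ is optimal. We do not claim that the condition of Theorem 3.3 is necessary for each individual parameter sequence.
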